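\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\SC}{{\mathtt S}}
\newcommand{\UC}{{\mathtt U}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\avg}{\overline{V}}
\newcommand{\cont}{\mathrm{cont}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal Runtime Assurance Is Finite-State for Almost Every Safety Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Runtime Assurance Is Almost Always Finite-State}
\institute{}
\maketitle

\begin{abstract}
A runtime assurance system (RTA) switches between an untrusted controller and a safety controller, and an optimal one earns the largest reward that safety allows. Optimal policies can be computed when the plant has finitely many states. For continuous plants, finite abstractions are known to give approximations. In this paper, we ask when they give the exact optimum. We consider deterministic plants that forget their initial state exponentially fast, with an arbitrary unsafe set and a safety margin around it. For all margins outside a closed set of Hausdorff dimension zero, we show that a finite abstraction yields an exactly optimal safe policy and a certificate of its optimality. This holds for long-run average integer rewards, and for utilization of the untrusted controller with any rational discount factor. For a random margin, $\mathrm{poly}(1/\eta)$ abstract states suffice with probability $1-\eta$, whatever the dimension of the plant. As a consequence, reward shaping with a finite penalty is exact on the continuous plant itself. We also show that one adversarial bit per step can destroy the phenomenon.
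\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{Runtime Assurance System (RTA)} decides at each step whether a plant $\M$ is driven by an untrusted controller ($\UC$) or by a safety controller ($\SC$). Miller et al.~\cite{rta} cast its design as an optimization problem: among the switching policies that (a) avoid an unsafe set $\B$, find one that (b) maximizes a reward, such as the use of $\UC$. For a plant with $n$ states and discount factor $\gamma$, they prove that a stationary optimal policy exists. They also prove that the safety constraint can be replaced by a penalty of $r_{\max}/(\gamma^n(1-\gamma))$ on $\B$.

Vehicles have continuous state spaces. In~\cite{rta} the finite model is motivated by quantization, and the experiments substitute the episode length for $n$. But the penalty diverges as the quantization is refined, and each refinement may reveal new opportunities to use $\UC$. So it is natural to ask whether refinement ever stops helping. \emph{Is the optimal RTA of a continuous plant the optimal RTA of some finite one?}

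One might expect that it is not. An optimal policy should use up all the room that the constraint leaves, and a run that comes arbitrarily close to the unsafe set cannot be certified at a finite resolution. We will see this happen for a scalar linear plant (Example~\ref{ex:scalar}).

We show that such behavior is exceptional. Unsafe sets come with a margin $c$, like the radius of the ball around the leader in the scenarios of~\cite{rta}. Fix any plant that forgets its initial state exponentially fast, and vary only this one number. Then the optimal value is a staircase whose steps cover all margins except a set of Hausdorff dimension zero. Inside a step, an optimal policy can keep some extra clearance at no cost, and a finite abstraction finds it. No smoothness, convexity, or genericity of the plant or the unsafe set is needed.

Our contributions are the following.
\begin{itemize}
\item We bound the set of margins at which a change of $\delta$ affects the optimal value (Theorem~\ref{thm:main}). The bound is a power of $\delta$, uniformly over all plants with a given rate of forgetting. It covers discounted utilization, which is an objective of~\cite{rta}, and long-run utilization, which corresponds to the metric reported there.
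\item We deduce that, for almost every margin, successive refinement terminates with an exactly optimal finite-state policy. The abstraction has polynomial size with high probability. The penalty of~\cite{rta}, with $n$ set to this size, is exact for the continuous plant (Corollary~\ref{cor:exact}).
\item We show that the exceptional set can be uncountable, that polynomial size is necessary, and that the result fails without forgetting (Section~\ref{sec:examples}) or without determinism (Section~\ref{sec:conc}).
\end{itemize}

\subsection{Related Work}
\label{sec:related}

Table~\ref{tab:related} lists the closest results that we know.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|l|c|c|}
\hline
Method & Plants & Exact optimum & Finite-state \\ \hline
Reward shaping~\cite{rta} & Finite & $\checkmark$ & $\checkmark$ \\ \hline
Safe value functions~\cite{svf} & Bounded time to failure & $\checkmark$ & $\mathsf{x}$ \\ \hline
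Symbolic control~\cite{girard,reissig} & Continuous & $\mathsf{x}$ & $\checkmark$ \\ \hline
Digit frequencies~\cite{boyland} & $\beta$-shifts & $\checkmark^*$ & $\checkmark^*$ \\ \hline
This paper & Fading memory & $\checkmark^*$ & $\checkmark^*$ \\ \hline
\end{tabular}
\vspace{0.2cm}
\caption{\small Guarantees for optimization under a hard constraint. A $\checkmark^*$ means that the guarantee holds for almost every value of one scalar parameter.}
\label{tab:related}
\end{table}

\paragraph{Symbolic Control.}
Incrementally stable switched systems have approximately bisimilar finite models~\cite{gpt}. The abstraction that we use, whose states are sequences of recent actions, comes from~\cite{modes,zamani}. The idea of bracketing the true problem between tightened and relaxed abstract problems is also known~\cite{girard}, and Reissig and Rungger~\cite{reissig} prove convergence of abstract values for a broad class of optimal control problems. These results give bounds and limits. We prove that the bounds meet after finitely many refinements.

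\paragraph{Exact Penalties.}
Finite penalties enforce safety on continuous plants if every doomed state fails within a uniformly bounded time~\cite{svf,thomas}. We make no assumption on this time. On the other hand, our guarantee concerns a given initial state, as in~\cite{rta}.

\paragraph{Periodic Optimization.}
The nearest mathematical precedent is due to Boyland, de Carvalho and Hall~\cite{boyland}. They show that for almost every $\beta$, the digit frequencies of $\beta$-expansions form a locally constant rational polytope. Their argument uses the lexicographic description of $\beta$-shifts, which has no counterpart for a general unsafe set. In ergodic optimization, periodic optimizers are typical when the \emph{reward} is perturbed in a function space~\cite{contreras}; see~\cite{hao,huang} for recent developments. Here the reward is given and the constraint moves. Piecewise contractions are known to be typically periodic in various families~\cite{npr,gaivaopires}, sometimes with exceptions of dimension zero~\cite{gaivao}. There the switching rule is prescribed and nothing is optimized.

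Our proofs borrow two ideas. One is the use of potentials for maximum mean cycles (see~\cite{karp,puterman}). The other is to pigeonhole over scales until little information is shared, as in Tao's entropy decrement argument~\cite{tao}.

\section{The RTA Problem with a Safety Margin}
\label{sec:problem}

We follow the model of~\cite{rta}, with a metric space in place of the finite state set. Logarithms are to base $2$.

\paragraph{Plants.}
A \emph{plant} $\M=\langle Q,q_0,A,\D\rangle$ consists of a metric space $(Q,d)$, an initial state $q_0$, a finite set $A$ of at least two actions, and a transition function $\D:Q\times A\to Q$. We write $qw$ for the state reached from $q$ by the word $w\in A^*$. The plant has \emph{fading memory} with half-life $\tau\in\{1,2,\ldots\}$ if
\begin{equation}
\label{eq:fading}
d(qw,q'w)\le\lambda^{|w|}\quad\text{for all }q,q'\in Q,\ w\in A^*,\qquad\text{where }\lambda=2^{-1/\tau}.
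\end{equation}
A constant factor on the right can be removed by rescaling $d$. So the definition covers closed loops that contract a common metric on a bounded invariant set. An example is a linear system whose controllers use the same stabilizing gain to track different reference points. Unless stated otherwise, plants have fading memory.

\paragraph{Safe Policies.}
A \emph{run} is a sequence $p_0,a_0,p_1,a_1,\ldots$ with $p_0=q_0$ and $p_{t+1}=\D(p_t,a_t)$. We fix a $1$-Lipschitz \emph{clearance} $h:Q\to[0,1]$, for example the distance to an arbitrary nonempty set of obstacles. The unsafe set at \emph{margin} $c\in\reals$ is $\B_c=\{q\mid h(q)<c\}$, and a run is \emph{$c$-safe} if it avoids $\B_c$. A deterministic policy produces one run, and a randomized safe policy produces a mixture of safe runs. It is therefore enough to optimize over runs.

\paragraph{Rewards.}
The \emph{utilization} reward has $A=\{\SC,\UC\}$ and pays $1$ for $\UC$ and $0$ for $\SC$. More generally, an \emph{integer reward} is a family of functions $r_c:Q\times A\to\{0,1,\ldots,r_{\max}\}$ such that
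\begin{equation}
\label{eq:reward}
r_c(q,a)\le r_{c'}(q',a)\qquad\text{whenever }c'\le c-d(q,q').
\end{equation}
This includes all such rewards that depend on the action alone. It also includes a reward for being at depth at least $c$ inside a target region.

The \emph{discounted value} and the \emph{average value} at margin $c$ are
\[
V_\gamma(c)=\sup\sum_{t\ge0}\gamma^t r_c(p_t,a_t),\qquad
\avg(c)=\sup\ \liminf_{T\to\infty}\frac1T\sum_{t<T}r_c(p_t,a_t).
\]
Both suprema are over $c$-safe runs, and are $-\infty$ if there are none. We write $V$ for either value. It is nonincreasing in $c$.

\paragraph{Finite Abstractions.}
For $m\ge1$, the finite plant $\M_m$ remembers the last $m$ actions. Its states are the words of length at most $m$, and it starts from the empty word. Action $a$ takes $w$ to $wa$, with the first letter dropped if $|wa|>m$. The state $w$ inherits the clearance and rewards of $q_0w$. Thus $\M_m$ has fewer than $2|A|^m$ states and can be built from simulations of $\M$.

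Let $V^m$ be the value of $\M_m$. When finite, it is attained by a stationary policy~\cite{puterman}. In the average case it is the mean reward of a simple cycle, and hence a fraction with denominator at most $|A|^m$.

If the same actions take $\M$ to $p$ and $\M_m$ to $w$, then $d(p,q_0w)\le\lambda^m$. So an action sequence that is safe at margin $c+\lambda^m$ in either plant is safe at margin $c$ in the other. By~\eqref{eq:reward} it also earns at least as much there. This gives
\begin{equation}
\label{eq:sandwich}
V(c+2\lambda^m)\le V^m(c+\lambda^m)\le V(c)\le V^m(c-\lambda^m)\le V(c-2\lambda^m).
\end{equation}

\paragraph{The Exactness Problem.}
We say that $\M_m$ is \emph{exact at $c$} if
\[
V^m(c+\lambda^m)=V^m(c-\lambda^m).
\]
This test involves only the finite plant. If it succeeds, the common value is $V(c)$. If that value is finite, an optimal stationary policy of $\M_m$ at margin $c+\lambda^m$ is an optimal safe policy of $\M$ at margin $c$. The problem is to determine for which margins some $\M_m$ is exact, and how large it has to be.

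To measure sets of margins we use the Hausdorff content. For $E\subseteq\reals$ and $s\in(0,1]$, $\cont_s(E)$ is the infimum of $\sum_i|I_i|^s$ over countable covers of $E$ by intervals. The content $\cont_1$ is Lebesgue outer measure, and $E$ has Hausdorff dimension zero exactly when $\cont_s(E)=0$ for all $s$.

\section{Synthesizing Exactly Optimal Policies}

We first look at examples that limit what can be true (Section~\ref{sec:examples}). We then state the main theorem and derive its consequences for synthesis and reward shaping (Section~\ref{sec:exact}).

\subsection{Exceptional Margins}
\label{sec:examples}

All three examples use the utilization reward. The first is a form of the classical extremal property of Sturmian sequences~\cite{bullett}.

\begin{example}
\label{ex:scalar}
Let $Q=[0,1]$, $q_0=0$, $\D(q,\SC)=q/2$, $\D(q,\UC)=(q+1)/2$ and $h(q)=1-q$. If $N_i(t)$ counts the uses of $\UC$ in the last $\min(i,t)$ steps before time $t$, then $p_t=\sum_{i\ge1}2^{-i-1}N_i(t)$. For $u\in(0,1)$ put $\theta(u)=\sum_{i\ge1}2^{-i-1}\lceil iu\rceil$, which is strictly increasing in $u$.

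The run that plays $\UC$ when $\lfloor(t+1)u\rfloor>\lfloor tu\rfloor$ has average $u$ and satisfies $p_t\le\theta(u)$. If a run has average greater than some $u'>u$, then $N_t(t)-tu'$ reaches a new maximum infinitely often. At those times $N_i(t)\ge\lceil iu'\rceil$ for all $i\le t$, so $\sup_tp_t\ge\theta(u')>\theta(u)$. Hence $\avg(1-\theta(u))=u$. Taking $u$ irrational gives uncountably many margins at which no finite plant has the right value.
\end{example}

\begin{example}
\label{ex:size}
Let $Q=A^{m+1}$, where an action shifts the word and distinct states are at distance $\lambda^m$. Fix a periodic de Bruijn sequence of order $m$. Let $h=\lambda^m$ on its windows of length $m+1$ and $h=0$ elsewhere, and start from one such window. For $c\in(0,\lambda^m]$ the only safe run has least period $2^m$. So for a set of margins of measure $\eta=\lambda^m$, every automaton that generates a safe action sequence needs $\eta^{-\tau}$ states.
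\end{example}

\begin{example}
\label{ex:rotation}
This plant has nonexpansive transitions but no fading memory. Its state consists of the last action and a point $x\in\reals/\mathbb{Z}$, which rotates by a fixed irrational angle. The clearance is $1/2$ after $\SC$, and is the distance from $x$ to $0$ after $\UC$. By equidistribution $\avg(c)=1-2c$ on $(0,1/2)$, which is irrational for almost every $c$.
\end{example}

\subsection{Exact Abstractions and Reward Shaping}
\label{sec:exact}

For $\delta>0$, the set of margins that are sensitive to a change of $\delta$ is
\[
E_\delta=\{c\in[0,1]\mid V(c-\delta)\ne V(c+\delta)\}.
\]

\begin{theorem}
\label{thm:main}
Let $\M$ have fading memory with half-life $\tau$. Let $V$ be either
\begin{enumerate}[(i)]
\item the average value for an integer reward, or
\item the discounted value for utilization, with a rational $\gamma\in(0,1)$.
\end{enumerate}
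For every $s\in(0,1]$ there are $C,\alpha>0$ such that
\[
\cont_s(E_\delta)\le C\delta^\alpha\qquad\text{for all }\delta>0.
\]
The constants depend only on $s,\tau,|A|,r_{\max}$ in case (i), and only on $s,\tau,\gamma$ in case (ii).
\end{theorem}

The theorem is proved in Section~\ref{sec:proof}. It answers the exactness problem as follows.

\begin{corollary}
\label{cor:exact}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}[(a)]
\item There is a closed set $E$ of Hausdorff dimension zero such that, for every $c\in[0,1]\setminus E$, $V$ is constant near $c$ and $\M_m$ is exact at $c$ for all large $m$.
\item Let $c$ be uniform in $[0,1]$ and let $0<\eta\le1/2$. With probability at least $1-\eta$, an abstraction with at most $(1/\eta)^{O(1)}$ states is exact at $c$. The exponent depends only on $\tau,|A|,r_{\max}$, or on $\tau,\gamma$.
\item In case (ii), suppose that $\M_m$ is exact at $c$ and has $n$ states. Shape the reward of $\M$ by replacing it with $-1/(\gamma^n(1-\gamma))$ on $\B_c$. Then the unconstrained shaped value is nonnegative if and only if a $c$-safe run exists. In that case, the runs of maximal shaped reward are exactly the optimal $c$-safe runs.
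\end{enumerate}
\end{corollary}

\begin{proof}
Let $E=\bigcap_{\delta>0}E_\delta$. Since $V$ is monotone, $E$ consists of the margins in $[0,1]$ near which $V$ is not constant, so it is closed. Its contents all vanish by Theorem~\ref{thm:main}. By~\eqref{eq:sandwich}, $\M_m$ is exact at every $c\in[0,1]\setminus E_{2\lambda^m}$. This proves (a). For (b), take $s=1$ and the least $m\ge1$ with $C(2\lambda^m)^\alpha\le\eta$.

For (c), shaping does not affect safe runs. Consider a run that first enters $\B_c$ at time $t$. If $t\le n$, its shaped reward is at most
\[
\frac1{1-\gamma}-\gamma^t-\frac{\gamma^{t-n}}{1-\gamma}\le-\gamma^n<0.
\]
If $t>n$, the corresponding run of $\M_m$ is $(c-\lambda^m)$-safe through time $t-1$. It visits the same state at two times $t_1<t_2$ in $[t-n-1,t-1]$. Repeating this cycle extends the first $t_2$ actions to a $(c-\lambda^m)$-safe run of $\M_m$. So these actions earn at most $V^m(c-\lambda^m)=V(c)$, and in particular $V(c)$ is finite. As $t_2\ge t-n$, the remaining steps earn at most
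\[
\frac{\gamma^{t_2}}{1-\gamma}-\gamma^t-\frac{\gamma^{t-n}}{1-\gamma}<0.
\]
Thus if a safe run exists, every unsafe run earns less than $V(c)$, which is nonnegative and attained. If none exists, every run has $t\le n$ and earns at most $-\gamma^n$. \qed
\end{proof}

\section{Bounding the Exceptional Margins}
\label{sec:proof}

The two cases of Theorem~\ref{thm:main} need different arguments. Both use the fact that a sequence over a finite alphabet cannot be substantially redundant at many scales at once. In this section, implied constants and the meaning of ``large'' depend only on the parameters listed in the theorem. It suffices to treat small $\delta$, since $\cont_s([0,1])\le1$.

\subsection{Average Reward}

Let $V=\avg$, $\nu=\log|A|$ and $c_*=\sup\{c\mid V(c)>-\infty\}$. For $c<c_*$ put
\[
\omega_k(c)=V(c-2\lambda^k)-V(c).
\]
Suppose that $\omega_k(c)$ is tiny but $V(c)$ is far from all simple fractions. We will see that a near-optimal run must then keep an accurate clock, which can be read from any $k$ consecutive actions. Adjacent windows would share much information, and this cannot happen for many values of $k$.

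\begin{lemma}
\label{lem:clock}
Let $c<c_*$ and let $j,J\ge1$ be integers. There are $k\in\{j,2j,4j,\ldots,2^{J-1}j\}$ and a fraction $x\in[0,r_{\max}]$ with denominator at most $N=\lceil2^{4\nu k/J+4}\rceil$ such that
\[
|V(c)-x|\le11(N^2+k)\,\omega_k(c).
\]
\end{lemma}

\begin{proof}
\emph{Choosing the scale.} For each $i$, take a $c$-safe run and a time $T_i\ge i$ such that the first $T_i$ steps have mean reward at least $V(c)-1/i$. Shift its action sequence by a uniformly random time less than $T_i$. A subsequential weak limit as $i\to\infty$ is a stationary process $(a_t)_{t\ge0}$. Every word of positive probability occurs in a $c$-safe run.

Let $H_k\in[0,\nu k]$ be the entropy of $k$ consecutive actions. The differences $H_k/k-H_{2k}/(2k)$ telescope over the $J$ listed values of $k$, so one of them is at most $\nu/J$. Fix this $k$ and put $X_t=a_t\cdots a_{t+k-1}$. The mutual information between adjacent windows satisfies
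\begin{equation}
\label{eq:info}
\mathrm{I}(X_0;X_k)=2H_k-H_{2k}\le2\nu k/J.
\end{equation}

\emph{The clock.} Put $\beta=V(c-2\lambda^k)$ and $\omega=\omega_k(c)$. Let $R_t=r_{c-\lambda^k}(q_0X_t,a_{t+k})$. This is the reward in $\M_k$, at margin $c-\lambda^k$, of the transition from $X_t$ to $X_{t+1}$. Along any run of $\M$ it dominates the true reward at time $t+k$, by~\eqref{eq:fading} and~\eqref{eq:reward}. Hence $\expect R_t\ge V(c)$.

Consider the graph of those transitions that have positive probability. Each lies on a $(c-\lambda^k)$-safe run of $\M_k$. So every cycle of this graph can be reached and then followed safely, and its mean reward is at most $V^k(c-\lambda^k)\le\beta$. Give each transition the weight equal to its reward minus $\beta$. Let $\phi(w)$ be the largest weight of a possibly empty path ending at $w$, which is finite. Then
\[
\sigma_t=\phi(X_{t+1})-\phi(X_t)-R_t+\beta\ge0,
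\]
and stationarity gives $\expect\sigma_t\le\omega$. Write $\|\cdot\|$ for the distance to the nearest integer. Since the $R_t$ are integers, summing gives
\begin{equation}
\label{eq:clock}
\expect\,\|\phi(X_t)-\phi(X_0)+t\beta\|\le t\omega.
\end{equation}

\emph{Reading the clock.} Let $\Delta=\min_{1\le b\le N}\|b\beta\|$, and suppose that $\Delta>10(N^2+k)\omega$. Let $\mathcal{F}_t$ be the event $\|\phi(X_t)-\phi(X_0)+t\beta\|<\Delta/4$. By~\eqref{eq:clock} and Markov's inequality, it fails with probability at most $4t\omega/\Delta$.

Fix $z\in\reals$. The events $\mathcal{F}_t\cap\{\|\phi(X_t)-z\|<\Delta/4\}$ for $0\le t<N$ are disjoint, because two of them together would give $\|(t-t')\beta\|<\Delta$. By stationarity,
\[
N\cdot\prob\big(\|\phi(X_0)-z\|<\Delta/4\big)\le1+\sum_{t<N}4t\omega/\Delta\le2 .
\]
Since $z$ was arbitrary, $\mathcal{F}_k$ would have probability at most $2/N$ if $X_0$ and $X_k$ were independent. Its actual probability is at least $1-4k\omega/\Delta\ge1/2$. The data processing inequality for relative entropy, applied to this event, gives
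\[
\mathrm{I}(X_0;X_k)\ge\tfrac12\log(N/2)-1\ge2\nu k/J+\tfrac12 .
\]
This contradicts~\eqref{eq:info}. So $\beta$ is within $10(N^2+k)\omega$ of a fraction in $[0,r_{\max}]$ with denominator at most $N$. Finally, $\beta-V(c)=\omega$. \qed
\end{proof}

Monotonicity makes $\omega_k(c)$ small for most margins. The finite abstractions then turn the approximation of Lemma~\ref{lem:clock} into an equality.

\begin{proof}[of Theorem~\ref{thm:main}, case (i)]
Put $\kappa=s/(2\tau)$, $\eps=\kappa^2/(8\nu)$ and $J=\lceil5\nu/\eps\rceil$. Then $\lambda^s=2^{-2\kappa}$ and $\eps\le\kappa/16$. For each large $k$ we discard two sets of margins.

The first is $Y_k=\{c<c_*\mid\omega_k(c)>2^{-\kappa k}\}$. If points $c\in Y_k$ are at mutual distance at least $2\lambda^k$, the intervals $[c-2\lambda^k,c]$ have disjoint interiors, and $V$ drops by more than $2^{-\kappa k}$ on each. So there are at most $r_{\max}2^{\kappa k}$ such points. Hence that many intervals of length $4\lambda^k$ cover $Y_k$, and $\cont_s(Y_k)=O(2^{-\kappa k})$.

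For the second, let $m=\lfloor\kappa k/(4\nu)\rfloor$. For each fraction $x\in[0,r_{\max}]$ with denominator at most $2^{\eps k}$, the sign of $V-x$ (positive, zero or negative) changes at no more than two points. Let $Z_k$ be the closed $2\lambda^m$-neighborhood of all these points and of $c_*$. Then
\[
\cont_s(Z_k)=O(2^{2\eps k}2^{-2\kappa m})=O(2^{-2\eps k}).
\]

Let $j$ be large, and let $c$ lie outside $\bigcup_{k\ge j}(Y_k\cup Z_k)$, a set of content $O(2^{-2\eps j})$. We claim that $V$ is constant within distance $\lambda^{2^Jj}$ of $c$. If $c\ge c_*$, this follows from $c\notin Z_j$. Otherwise take $k$, $N$ and $x$ from Lemma~\ref{lem:clock}. Since $j$ is large, $N\le2^{\eps k}$. Since $c\notin Y_k$,
\begin{equation}
\label{eq:close}
|V(c)-x|\le11(2^{2\eps k}+k)2^{-\kappa k}\le2^{-\kappa k/2}.
\end{equation}
Since $c\notin Z_k$, the function $V-x$ is finite and has constant sign on $[c-2\lambda^m,c+2\lambda^m]$. If this sign is positive or negative, then~\eqref{eq:sandwich} gives, respectively,
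\[
x<V^m(c+\lambda^m)\le V(c)\qquad\text{or}\qquad V(c)\le V^m(c-\lambda^m)<x .
\]
The middle term is a fraction with denominator at most $|A|^m\le2^{\kappa k/4}$, and it differs from $x$. So $|V(c)-x|\ge2^{-\kappa k/4-\eps k}$, contradicting~\eqref{eq:close}. Hence $V=x$ on the whole interval, and the claim follows from $m\le2^Jj$.

We have shown that $\cont_s(E_\delta)=O(2^{-2\eps j})$ whenever $\delta\le\lambda^{2^Jj}$. Taking the largest such $j$ proves the theorem in case (i). \qed
\end{proof}

\subsection{Discounted Reward}

Now let $A=\{\SC,\UC\}$ and $V=V_\gamma$ with $\gamma$ rational. The $c$-safe action sequences form a compact set, so an optimal run exists whenever a safe one does. We will show that, apart from a small set of margins, the optimal runs for \emph{all} margins together contain very few words of a suitable length. Their clearances then come close to very few numbers.

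Let $G(q)$ be the largest margin that some run started at $q$ can keep forever. The maximum exists by compactness. We have $G\le h$, and $G\ge c$ along every $c$-safe run. Applying~\eqref{eq:fading} to each continuation of $w$ gives
\begin{equation}
\label{eq:G}
|G(qw)-G(q'w)|\le\lambda^{|w|}.
\end{equation}

For $j\ge1$, a \emph{$j$-cell} is one of the $2^j$ intervals $((i-1)2^{-j},i2^{-j}]$ in $(0,1]$. A word \emph{grazes} the $j$-cell $I$ if it has a prefix $v$ with $|v|\ge\tau j$ such that $G(q_0v)$ is at distance at most $2^{-j}$ from $I$. A word of length $k$ grazes at most $4k$ of the $j$-cells.

The first lemma says that an optimal run has little freedom while it does not graze.

\begin{lemma}
\label{lem:exchange}
For every $\eps\in(0,1)$ there is an integer $K=K(\eps,\tau,\gamma)$ with the following property. For each $j\ge1$ and each $j$-cell $I$, at most $2^{\eps Kj}$ words of length $Kj$ both fail to graze $I$ and occur in an optimal run for some margin in $I$.
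\end{lemma}

\begin{proof}
Let $b$ be the denominator of $\gamma$. The discounted rewards of two distinct words of length $l$ differ by the value at $\gamma$ of an integer polynomial with degree less than $l$ and leading coefficient $\pm1$. Such a polynomial has no rational root in $(0,1)$. So the rewards differ by at least $b^{-l}$. Choose an integer $B\ge1$ with $\gamma^B/(1-\gamma)<1/b$. Then $\gamma^{Bl}/(1-\gamma)<b^{-l}$ for all $l\ge1$.

Put $N=\lceil2/\eps\rceil$, $K=N^2(B+1)\tau$ and $l=N\tau j$. Cut each word of length $Kj$ into $N(B+1)$ pieces of length $l$. Its \emph{signature} consists of the first piece, the last $B$ pieces, and the last $\tau j$ letters of every piece. There are at most $2^{2Kj/N}\le2^{\eps Kj}$ signatures. We show that the words being counted have distinct signatures.

Let $w$ be one of these words, occurring in an optimal run for $c\in I$. If $v$ is a prefix of $w$ with $|v|\ge\tau j$, then safety and~\eqref{eq:G} give $G(q_0v)\ge c-2^{-j}$. Since $w$ does not graze $I$, in fact $G(q_0v)>\sup I+2^{-j}$. By~\eqref{eq:G} again, every word $z$ made of $\tau j$ consecutive letters of $w$ satisfies
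\begin{equation}
\label{eq:factor}
G(qz)>\sup I\qquad\text{for all }q\in Q.
\end{equation}

Suppose that $w'\ne w$ is another word being counted, with the same signature. Consider the first piece in which they differ. By symmetry, assume that the piece of $w'$ has the larger reward. Substitute it into $w$ to obtain $\tilde w$. Any $\tau j$ consecutive letters of $\tilde w$ occur in $w$ or in $w'$, and so satisfy~\eqref{eq:factor}.

In the optimal run that contains $w$, play $\tilde w$ instead. The states up to the end of the first piece are unchanged, and all later states up to the end of $\tilde w$ have $G>c$. So we can continue from there with some $c$-safe run. Measure rewards with the discount starting at the substituted piece. That piece gains at least $b^{-l}$. The next $B$ pieces are unchanged, so the loss afterwards is at most $\gamma^{Bl}/(1-\gamma)<b^{-l}$. This contradicts optimality. \qed
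\end{proof}

We now fix the parameters
\[
\eps=\frac{s}{8\tau},\qquad K=K(\eps,\tau,\gamma),\qquad M=\lceil1/\eps\rceil,\qquad J=\Big\lceil\frac{8K}{s\eps}\Big\rceil .
\]
Given a large integer $j$, put $j_i=M^ij$ and $k_i=Kj_i$ for $0\le i\le J$, and let $n=Mk_J$.

The second lemma applies to all words, optimal or not. A block that grazes the cell of $c$ reveals digits of $c$, so it can be compressed when $c$ is known. The savings at different scales add up, and they cannot exceed the length of the word.

\begin{lemma}
\label{lem:graze}
For large $j$ there is a set $F$ with $\cont_s(F)\le2^{-sj}$ that has the following property. For every $c\in(0,1]\setminus F$ and every $w\in A^n$, there is $i\in\{1,\ldots,J\}$ such that, when $w$ is cut into blocks of length $k_i$, at most an $\eps$ fraction of them graze the $j_i$-cell of $c$.
\end{lemma}

\begin{proof}
For each $j_i$-cell $I$ we define a measure $P_I$ on $A^{k_i}$ of total mass at most $1$. For $i=0$ it is uniform. For $i\ge1$, let $I'$ be the $j_{i-1}$-cell containing $I$, and let $P=P_{I'}^{\otimes M}$. Call $I$ \emph{heavy} if the words that graze $I$ have $P$-mass greater than $2^{-sj_i/4}$. If $I$ is heavy, put $P_I=P$. Otherwise put
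\[
P_I(v)=\begin{cases}\frac12\,2^{sj_i/4}P(v)&\text{if $v$ grazes $I$,}\\[2pt] \frac12\,P(v)&\text{if not.}\end{cases}
\]
In both cases the total mass is at most $1$.

Let $F$ be the union of the heavy cells for $1\le i\le J$. A word of length $k_i$ grazes at most $4k_i$ cells, so each $I'$ contains at most $4k_i2^{sj_i/4}$ heavy $j_i$-cells. There are $2^{j_{i-1}}\le2^{sj_i/4}$ choices of $I'$. Since $j_1\ge8j$, for large $j$ we get
\[
\cont_s(F)\le\sum_{i=1}^J4k_i2^{-sj_i/2}\le2^{-sj}.
\]

Let $c\in(0,1]\setminus F$ and $w\in A^n$. Let $I_i$ be the $j_i$-cell of $c$, and let $f_i$ be the fraction of blocks of length $k_i$ that graze $I_i$. No $I_i$ is heavy, so unwinding the definition gives
\[
1\ge P_{I_J}^{\otimes M}(w)=2^{-n}\prod_{i=1}^J2^{(n/k_i)(f_isj_i/4-1)}.
\]
Taking logarithms, $\frac{s}{4K}\sum_if_i\le1+\sum_i1/k_i\le2$. Hence $\sum_if_i\le8K/s\le\eps J$, and some $f_i$ is at most $\eps$. \qed
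\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}, case (ii)]
Let $W$ be the set of words of length $n$ that occur in an optimal run for some margin $c\in(0,1]\setminus F$. Such a word is determined by the following data:
\begin{itemize}
\item the index $i$ from Lemma~\ref{lem:graze} and the $j_i$-cell of $c$, with at most $J2^{j_J}\le J2^{\eps n}$ choices;
\item the positions of the blocks that graze this cell, with at most $2^{n/k_1}$ choices;
\item the contents of those blocks, with at most $2^{\eps n}$ choices by Lemma~\ref{lem:graze};
\item the contents of the other blocks, with at most $2^{\eps n}$ choices by Lemma~\ref{lem:exchange}.
\end{itemize}
So $|W|\le2^{4\eps n}$ for large $j$.

Put $\delta_0=2^{-2n/s}\le\lambda^n$. Let $F'$ be the closed $2\lambda^n$-neighborhood of $\{h(q_0w)\mid w\in W\}$. Let $F''$ be the closed $\delta_0$-neighborhood of $\{h(q_0w)\mid |w|<n\}$. Since $\lambda^s=2^{-8\eps}$, we have
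\[
\cont_s(F')\le4\cdot2^{-4\eps n}\qquad\text{and}\qquad\cont_s(F'')\le2\cdot2^{-n}.
\]
As $\eps n\ge j$, the set $F\cup F'\cup F''$ has content $O(2^{-sj})$.

Let $c\in(0,1]$ lie outside this set. We claim that $V(c)=V(c+\delta_0)$. This is clear if there is no $c$-safe run, so consider an optimal one. For $t<n$, safety and $c\notin F''$ give $h(p_t)>c+\delta_0$. For $t\ge n$, the last $n$ actions form a word $w\in W$, and $|h(p_t)-h(q_0w)|\le\lambda^n$. So safety and $c\notin F'$ give $h(p_t)>c+\lambda^n$. The run is therefore $(c+\delta_0)$-safe, which proves the claim.

If $2\delta\le\delta_0$ and $c\in E_\delta$, it follows that either $c\le\delta$ or $c-\delta\in F\cup F'\cup F''$. Thus $\cont_s(E_\delta)=O(2^{-sj})$. Since $n=KM^{J+1}j$ is linear in $j$, taking the largest $j$ with $2\delta\le\delta_0$ completes the proof. \qed
\end{proof}

\section{Conclusion and Discussions}
\label{sec:conc}

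We have shown that, for deterministic plants with fading memory, the finite-state model of~\cite{rta} loses nothing at almost every safety margin. A finite abstraction has the exact optimal value and certifies it. For discounted utilization, it also determines a penalty that is valid for the continuous plant.

The result has limits. Our exponent $\alpha$ is very small, so in practice one would rely on the exactness test and not on the size bound. Fading memory is a real restriction on the untrusted controller, and we do not claim it for the bang-bang or aircraft models of~\cite{rta}. The discounted argument needs distinct words of length $l$ to have rewards at least $2^{-O(l)}$ apart. We do not know whether its conclusion holds for every irrational $\gamma$, or for rewards with ties.

One might also hope to allow disturbances and optimize the worst-case reward. Here the answer changes. Suppose that at each step an environment chooses a letter, the policy sees it and chooses an action, and the pair drives the plant. Fading memory now refers to words of such pairs.

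\begin{proposition}
\label{prop:game}
There is a plant with two environment letters, eight actions and $0/1$ action rewards, satisfying $d(qw,q'w)\le2\cdot2^{-|w|/8}$, in which the best worst-case average reward of a $c$-safe policy is $1-c$ for every $c\in(0,1)$.
\end{proposition}

\begin{proof}
The letters are $\mathsf{new}$ and $\mathsf{next}$. A \emph{round} starts at time $0$ and at each $\mathsf{new}$. An action is a triple of bits, and the first bit is its reward. The \emph{honest policy of rate $u\in[0,1)$} takes reward $\lfloor(t+1)u\rfloor-\lfloor tu\rfloor$ at time $t$. In step $i$ of a round that began at time $t_0$, its other two bits report the $i$th binary digits of $u$ and of the \emph{phase} $t_0u\bmod1$.

The states are the finite histories. Put $d(q,q')=\min\{1,2^{1-n/8}\}$, where $n$ is the length of the longest common suffix, with $n=\infty$ if $q=q'$. Let $h(q)$ be the supremum of $1-u-d(q,q')$ over all $u$ and all histories $q'$ of the honest policy of rate $u$. This is a $1$-Lipschitz function into $[0,1]$. The honest policy of rate $1-c$ is always $c$-safe and has average reward $1-c$.

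Conversely, fix a policy that is always $c$-safe, and let $1-c<\bar u<1$. Each of its histories has a \emph{witness} $(u,n)$: its last $n$ steps agree with those of an honest history of rate $u$, and $u+2^{1-n/8}<\bar u$. In particular $n>8$.

For a power of two $k$, a \emph{sweep of order $k$} consists of rounds of lengths $k,k/2,\ldots,1$. It takes $2k-1$ steps, and it ends with a sweep of each smaller order. The environment plays sweeps, starting with a large order $k_0$. After each sweep it picks a witness $(u,n)$. If $n<4k$, it lowers the order to the power of two $k'$ with $4k'\le n<8k'$. The order eventually stays at some $k$.

From then on, any two consecutive sweeps lie within one honest history. This includes the pair that begins with the final $2k-1$ steps before the last change of order. So all these sweeps report the same first $k$ digits of the rate, forming a number $\hat u$. If two consecutive sweeps report $k$-digit phases $\hat\theta$ and $\hat\theta'$ in their first rounds, the earlier sweep earns at most
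\[
(2k-1)(\hat u+2^{-k})+\hat\theta-\hat\theta'+2^{-k}.
\]
The phases telescope, so the average reward is at most $\hat u+2^{1-k}$.

If the order never changed, this is at most $\bar u+2^{1-k_0}$. Otherwise, the witness at the last change had $4k\le n<8k$. It gives $\hat u\le u<\bar u-2^{1-k}$, so the average reward is at most $\bar u$. Now let $k_0\to\infty$ and $\bar u\to1-c$. \qed
\end{proof}

After halving $d$ and $h$, this plant satisfies~\eqref{eq:fading}, yet its value is strictly decreasing on a whole interval of margins. The construction is artificial. Whether affine plants with disturbances and polyhedral unsafe sets can behave in the same way remains open.

\end{document}
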